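# HOW MANY IRRELEVANT FEATURES DOES DATA LEARNABILITY KEEP? SHARP COUNTS FOR THE AREA UNDER THE LEARNING CURVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Area Under the Learning Curve (AULC) compares feature subspaces at equal trace of a normalized Gaussian Gram matrix. For noiseless data in fixed dimension, its population version is known to reject irrelevant features. We ask how many irrelevant features its empirical minimizer keeps when the response is noisy and the pool of $p$ irrelevant candidates grows with the sample size $n$. Write $\ell_n=\log n/\log\log n$. For every smooth non-affine signal, every positive noise level and a broad class of feature distributions, the answer is $(1+o(1))\min(p,4\ell_n)$. Uniform features behave differently. They are rejected while $p$ stays below $\ell_n$, but above this sharp threshold the minimizer keeps $(1+o(1))\min(p,5\ell_n)$ of them. For affine signals the count has order $\log n$, with constant $0.827\ldots$ for Gaussian features. The results hold for minimization over all subsets, with $p\le n^\gamma$ for any $\gamma<1/2$.

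## 1 INTRODUCTION

A feature selection criterion must compare models of different dimensions on a common scale. Anonymous (2026) proposes to use the trace of a kernel smoother as this scale. For each subset $S$ of features, the bandwidth is tuned until the normalized trace equals $c$, and the local variation $\hat I_S(c)$ of the response is recorded. The selected subspace minimizes the area under the resulting curve:

$$\hat S\in\arg\min_S \mathrm{AULC}(S),\qquad \mathrm{AULC}(S)=\sum_l\omega_l\,\hat I_S(c_l). \tag{1}$$

Eq. 1 contains no penalty on $|S|$, so the size of $\hat S$ is decided by the geometry of the data. An irrelevant feature forces a wider bandwidth, which blurs the signal. That work proves that this effect rejects irrelevant features from noiseless data in fixed dimension.

Irrelevant features also have a second effect. They make some samples much more isolated than others. The smoother then spends its trace on memorizing the isolated samples, and this is the most efficient way to hide noise at a given trace. The two effects oppose each other, which suggests that AULC has a preferred number of irrelevant features. We determine that number. Our main contributions are:

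- We prove that AULC keeps about $4\log n/\log\log n$ irrelevant features when enough are available. The constant depends on neither the non-affine signal, the noise level, the complexity grid, nor the feature distribution, provided its log-density is non-lattice.
- For uniform features, we prove a sharp threshold for exact recovery at $\log n/\log\log n$ candidates. Just above it, almost every candidate is selected. The count saturates with constant 5.
- We give a variational formula for the count under affine signals, and a corrected criterion that recovers the true subspace.

## 2 RELATED WORK

The closest work is Anonymous (2026), which introduces AULC and proves a variation decomposition and a bandwidth scaling law. Its guarantees compare fixed subspaces through the expected criterion, without noise. Our Propositions 1 and 3 extend those two tools to the empirical criterion and to growing dimension. We know of no earlier count of the irrelevant features selected at matched trace.

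In fixed dimension, cross-validated kernel regression can remove irrelevant variables (Zhang, 1991; Hall et al., 2007). With a fixed number of relevant variables, consistent selection is possible whenever $\log p$ is small compared with $n$ (Comminges & Dalalyan, 2012). The overselection found here is therefore a property of the criterion. The scale $\log n/\log\log n$ appears as a sufficient bound on the dimension for the Rodeo (Lafferty & Wasserman, 2008). Here it is an exact threshold.

The distinction between $\mathrm{tr}(W)$ and $\mathrm{tr}(WW^T)$ as degrees of freedom is classical (Buja et al., 1989), as is normalizing residual variation to estimate noise (Hall & Marron, 1990). The trace used by AULC is the *spread* of Willerton (2012), computed with squared distances. Biroli & Mézard (2024) and Zavatone-Veth & Pehlevan (2024) study kernel sums in dimension proportional to $\log n$. The former show that, at leading exponential order, these sums do not depend on a typical query point. Our counts are decided by the next-order fluctuations between query points.

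Our proofs use local Poisson approximation (Penrose & Yukich, 2003), the Fourier method for non-lattice local limit theorems (Stone, 1965), and the entropy method (Boucheron et al., 2013). Classical bounds on the influence of one sample on a local averaging rule grow exponentially with the dimension (Stone, 1977; Devroye & Wagner, 1980). Lemma 1 supplies a dimension-free substitute.

## 3 AULC WITH A GROWING POOL OF FEATURES

### 3.1 Kernel Weights and the Criterion

For a nonempty subset $S$ and a bandwidth $h>0$, let

$$K_{ki}=e^{-\|X_{k,S}-X_{i,S}\|^2/2h},\qquad T_k=\sum_iK_{ki},\qquad W_{ki}=K_{ki}/T_k,$$

$$C_S(h)=\tfrac1n\mathrm{tr}(W),\qquad D_S(h)=\tfrac1n\mathrm{tr}(WW^T).$$

Since $W_{ki}\le W_{kk}$, we have $D_S\le C_S$. For distinct samples, $C_S$ decreases strictly from $1$ to $1/n$. Let $h_S(c)$ solve $C_S(h)=c$. At this bandwidth,

$$\hat I_S(c)=\min_\beta\frac1{2n}\sum_{k,i,j}W_{ki}W_{kj}\big[(Y_i-Y_j)-\beta^T(X_{i,S}-X_{j,S})\big]^2. \tag{2}$$

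In Eq. 1, $\{c_l\}\subset(0,1)$ is a fixed finite grid, and the trapezoidal weights satisfy $\omega_l>0$ and $\sum_l\omega_l\le1$. This is the quantity computed by Algorithm 1 of Anonymous (2026). As in the analysis there, features are on a fixed population scale.

### 3.2 Data Model

The samples are i.i.d. copies of $X=(X^*,Z)$ and $Y=m(X^*)+\sigma\varepsilon$. The relevant block $X^*$ has index set $S^*$ and fixed dimension $s\ge1$. The irrelevant block $Z$ has dimension $p=p_n\ge1$. The following assumptions hold throughout.

**Assumption 1.** *(Design).* $X^*$ is supported on a compact box $\mathcal Q$, where its density $f^*$ is bounded above and away from zero. The coordinates of $Z$ are i.i.d. and independent of $X^*$. They have a bounded density $q$ with mean 0, variance 1 and finite fourth moment. Also $p\le n^\gamma$ for a fixed $\gamma\in(0,1/2)$.

**Assumption 2.** *(Response).* The function $m\in C^1(\mathcal Q)$ depends on each of its coordinates, and $\sigma>0$ is fixed. The noise $\varepsilon$ is sub-Gaussian and independent of $X$, with mean 0 and variance 1.

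**Assumption 3.** *(Irrelevant features).* For $\zeta\sim q$, one of the following holds.

- **(N)** $\log q(\zeta)$ is non-lattice: no set $a+b\mathbb Z$ contains it almost surely.
- **(U)** $q$ is uniform on $[-\sqrt3,\sqrt3]$.

Case (N) holds whenever $q$ is positive, continuous and nonconstant on some interval. It includes the Gaussian, exponential and triangular laws.

One irrelevant feature is summarized by the mean and variance of its log kernel mass:

$$k_h(z)=\mathbb E\,e^{-(z-\zeta)^2/2h},\qquad \xi_h=-\log k_h(\zeta),\qquad M(h)=\mathbb E\xi_h,\qquad v(h)=\mathrm{Var}\,\xi_h. \tag{3}$$

### 3.3 Theoretical Properties

Let $\hat S$ be any minimizer of Eq. 1 over all nonempty subsets. Put $\hat d=|\hat S\setminus S^*|$ and $\ell_n=\log n/\log\log n$. We write w.h.p. for "with probability tending to one". Proofs are in Appendix A.

**Theorem 1.** *(Non-lattice features).* Suppose $m$ is not affine, (N) holds and $p\to\infty$. Then $\hat S\supseteq S^*$ w.h.p., and

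$$\frac{\hat d}{\min(p,4\ell_n)}\to1\quad\text{in probability}.$$

**Theorem 2.** *(Uniform features).* Suppose $m$ is not affine and (U) holds.

(a) If $\limsup p/\ell_n<1$, then w.h.p. every strict superset of $S^*$ has larger AULC than $S^*$. Moreover, $\hat S=S^*$ w.h.p. whenever $\sigma<\sigma_0$, where $\sigma_0>0$ depends only on $m$, $f^*$ and the grid.

(b) If $\liminf p/\ell_n>1$, then for every $\sigma>0$ we have $\hat S\supseteq S^*$ w.h.p., and

$$\frac{\hat d}{\min(p,5\ell_n)}\to1\quad\text{in probability}.$$

**Theorem 3.** *(Affine signals).* Suppose $m$ is affine and $p/\log n\to\infty$. The set

$$\mathcal A_q=\{1/M(h):\ h\text{ maximizes }v/M\}$$

is a nonempty compact subset of $(0,\infty)$. We have $\hat S\supseteq S^*$ w.h.p., and the distance from $\hat d/\log n$ to $\mathcal A_q$ tends to zero in probability.

The constants come from one trade-off. With $d$ irrelevant features, the matched bandwidth satisfies $dM(h)\sim\log n$. The variation exceeds the floor $\sigma^2(1-c)$ by a noise term of order $1/(1+\sqrt{d\,v(h)})$ and, for non-affine signals, a signal term of order $h\wedge1$. At $d=\theta\ell_n$, the bandwidth is $(\log n)^{-2/\theta+o(1)}$.

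In case (N), $v(h)$ has a positive limit, so the two terms balance when $2/\theta=1/2$. In case (U), only samples near the boundary are atypical, and $v(h)\asymp\sqrt h$. The noise term then starts to fall at $\theta=1$, and the terms balance when $2/\theta=(1-1/\theta)/2$.

### 3.4 Consequences for Algorithms

Backward elimination starts from the full set, repeatedly makes the deletion that gives the smallest AULC, and returns the best subset visited.

**Corollary 1.** *(Backward elimination).* Theorems 1 and 2 hold for the output of backward elimination if $p=o(\log n)$. Theorem 3 holds for it if $p=o(\log^2n)$.

**Corollary 2.** *(A corrected criterion).* For every $\sigma>0$, w.h.p. $S^*$ is the unique minimizer of

$$\sum_l\omega_l\frac{\hat I_S(c_l)}{1-D_S(h_S(c_l))}+\frac{|S|}{\log n}. \tag{4}$$

## 4 EXAMPLES

### 4.1 The Friedman #1 Benchmark

Anonymous (2026) validates the subspace preference of AULC on this benchmark. Its inputs are uniform, and its signal is smooth and non-affine, so Theorem 2 applies. With a fixed pool and small additive noise, recovery is exact in the limit. If the pool grows like $\theta\ell_n$, recovery stays exact for $\theta<1$. For $1<\theta\le5$, AULC selects all but a vanishing fraction of the pool.

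### 4.2 Gaussian Irrelevant Features

Put $u=1/(1+h)$. Then $k_h(z)=\sqrt{1-u}\,e^{-uz^2/2}$, so

$$M=\frac{u-\log(1-u)}2,\qquad v=\frac{u^2}2,\qquad \frac Mv=\frac2u+\frac12+\frac u3+\frac{u^2}4+\cdots.$$

The last function is strictly convex on $(0,1)$ and diverges at both ends. Its minimizer solves $u^2=-2(1-u)\log(1-u)$, which gives $u=0.801\ldots$. For affine signals, Theorem 3 therefore gives

$$\frac{\hat d}{\log n}\to\frac2{u-\log(1-u)}=0.827\ldots.$$

## 5 DISCUSSION

Equal trace does not give equal capacity to absorb noise. AULC matches $\mathrm{tr}(W)$, whereas the absorbed noise is proportional to $\mathrm{tr}(WW^T)$. Irrelevant features close the gap between the two, and the minimizer collects them until blurring the signal costs more than it gains. Making the marginals uniform postpones the effect only up to $\ell_n$ candidates. The normalization in Eq. 4 removes its cause.

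The constants 1, 4 and 5 are limits in which $\log\log n$ must be large. They should not be read as numerical predictions at practical sample sizes. We do not treat dependent irrelevant features, heteroscedastic noise, lattice log-densities other than (U), or backward elimination on pools larger than those in Corollary 1. Some upper bound on $p$ is necessary, since the linear term in Eq. 2 interpolates the data once $|S|\ge n-1$.

## A THEORETICAL ANALYSIS

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants $\kappa$, may depend on the model and the grid. They never depend on $n$, $p$, $S$ or $h$. Let $\mathbf Z=(Z_1,\dots,Z_n)$ and set

$$\delta=n^{-(1-2\gamma)/8},\qquad\text{so that}\qquad p\log n=o(\sqrt n\,\delta^2),\quad p/\sqrt n\le\delta.$$

For $A\subseteq S^*$, let $K^A(y,x)=e^{-\|y_A-x_A\|^2/2h}$. Assumption 1 gives, uniformly in $y\in\mathcal Q$,

$$k^A_h(y):=\mathbb E K^A(y,X^*)\asymp(h\wedge1)^{|A|/2}. \tag{5}$$

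### A.1 Dimension-Free Concentration

A *row statistic* is a quantity of the form

$$F=\frac1n\sum_{k,i,j}W_{ki}W_{kj}\,\psi_{kij}(X_i,X_j),\qquad 0\le\psi_{kij}\le1.$$

The choices $\psi=\mathbf 1\{i=k\}$ and $\psi=\mathbf 1\{i=j\}$ give $C_S$ and $D_S$.

**Lemma 1.** *(Row statistics).* In every dimension:

(a) Every column sum of $W$ is at most $\sqrt{\mathrm{tr}(W)}\le\sqrt n$.

(b) If $X_1,\dots,X_n$ are independent, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-\sqrt n\,t^2/36}$ for $0<t\le1$.

(c) $F$ is $4\log n$-Lipschitz in $\log h$.

*Proof.* (a) The Gaussian kernel is positive semidefinite, so $K_{ki}=\langle\phi_k,\phi_i\rangle$ for unit vectors $\phi_k$. The sum of column $l$ is $\mathrm{col}_l=\langle\phi_l,\sum_k\phi_k/T_k\rangle$. By Cauchy–Schwarz, the inequality $2xy\le x^2+y^2$ and the symmetry of $K$,

$$\mathrm{col}_l^2\le\sum_{k,j}\frac{K_{kj}}{T_kT_j}\le\sum_{k,j}\frac{K_{kj}}{T_k^2}=\mathrm{tr}(W).$$

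(b) Define $F_l$ by deleting sample $l$, keeping the factor $1/n$. Each row $k\ne l$ changes by $W_{kl}$ in total variation. Hence $n|F-F_l|\le1+2\,\mathrm{col}_l$. Since $\sum_l\mathrm{col}_l=n$, part (a) gives

$$|F-F_l|\le3/\sqrt n,\qquad\sum_l(F-F_l)^2\le9/\sqrt n.$$

The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) states that, for all real $\lambda$ and any $F_l$ not depending on $X_l$,

$$\mathrm{Ent}(e^{\lambda F})\le\sum_l\mathbb E\big[e^{\lambda F}\phi(-\lambda(F-F_l))\big],\qquad\phi(x)=e^x-1-x.$$

Since $\phi(x)\le x^2$ on $[-1,1]$, the right side is at most $9\lambda^2n^{-1/2}\,\mathbb Ee^{\lambda F}$ for $|\lambda|\le\sqrt n/3$. Equivalently, $\lambda^{-1}\log\mathbb Ee^{\lambda F}$ has derivative at most $9/\sqrt n$ on this range. Integrating gives $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le9\lambda^2/\sqrt n$. Apply Markov's inequality with $\lambda=\pm t\sqrt n/18$.

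(c) Let $u_{ki}=-\log K_{ki}$ and $\bar u_k=\sum_iW_{ki}u_{ki}$. Then $\partial W_{ki}/\partial\log h=W_{ki}(u_{ki}-\bar u_k)$. Since $0\le u_{ki}\le-\log W_{ki}$, the entropy bound gives $\bar u_k\le\log n$. The derivative of each row therefore has $\ell^1$ norm at most $2\log n$. □

W.h.p., any two samples differ in every coordinate by at least $n^{-3}$ and at most $n$. This follows from the bounded densities and Chebyshev's inequality. On that event, all $h_S(c_l)$ lie in $[n^{-7},n^7]$.

Take any family of $e^{O(p\log n)}$ choices of $\psi$. A union bound over this family, the subsets and a $1/n$-grid in $\log h$ shows that w.h.p.

$$|F-\mathbb EF|\le2\delta\quad\text{for all these }\psi,\text{ all }S\text{ and all }h\in[n^{-7},n^7]. \tag{6}$$

The samples remain independent given $\mathbf Z$. So Eq. 6 also holds with $\mathbb E[F\mid\mathbf Z]$, and the family may then depend on $\mathbf Z$. Expectations of row statistics are always computed at fixed $h$, and only afterwards evaluated at $h_S(c)$.

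### A.2 Empirical Variation Decomposition

Let $L=\mathrm{diag}(\mathrm{col}_1,\dots,\mathrm{col}_n)-W^TW$, so that

$$y^TLy=\tfrac12\sum_{k,i,j}W_{ki}W_{kj}(y_i-y_j)^2.$$

Put $A=S\cap S^*$. Let $\mu_i$ and $V_A(X_i^*)$ be the conditional mean and variance of $m(X_i^*)$ given $X_{i,A}$. With $\mathbf X_S$ the design matrix, define

$$B_S=\frac1n\min_\beta(\mu-\mathbf X_S\beta)^TL(\mu-\mathbf X_S\beta),\qquad U_S=\frac1n\sum_iL_{ii}V_A(X_i^*).$$

Both are nonnegative, and $U_S=0$ if $S\supseteq S^*$.

**Proposition 1.** *(Uniform decomposition).* W.h.p., for all $S$ and all grid values $c$, at $h=h_S(c)$,

$$\hat I_S(c)=\sigma^2(1-D_S)+B_S+U_S+O(\delta).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $L^{1/2}\mathbf X_S$, and let $\tilde L=L^{1/2}(I-\Pi)L^{1/2}$. Then $n\hat I_S=Y^T\tilde LY$ and $nB_S=\mu^T\tilde L\mu$.

We have $0\preceq\tilde L\preceq L$ and $\mathrm{tr}(L)=n(1-D_S)$. Lemma 1(a) gives $\|L\|\le\sqrt n$. Consequently,

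$$\|\tilde L\|_F^2\le n^{3/2},\qquad\|\tilde L\mu\|^2\le\sqrt n\,\mu^TL\mu\lesssim n^{3/2},\qquad\mathrm{tr}(L-\tilde L)\le|S|\sqrt n.$$

Condition on $\mathbf X_S$, which determines $h$ and $\tilde L$. The coordinates of $e=Y-\mu$ are independent, centered and uniformly sub-Gaussian, with variances $\sigma^2+V_A(X_i^*)$. The conditional mean of $e^T\tilde Le/n$ is therefore $\sigma^2(1-D_S)+U_S+O(\delta)$.

For such vectors, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds the probability that $e^T\tilde Le$ deviates from its mean by more than $t$ by

$$2\exp\big(-\kappa\min\{t^2/\|\tilde L\|_F^2,\ t/\|\tilde L\|\}\big).$$

At $t=n\delta$, this is at most $2e^{-\kappa\sqrt n\delta^2}$. The sub-Gaussian sum $\mu^T\tilde Le$ satisfies a bound of the same form. A union bound over $S$ and $c$ finishes the proof. □

### A.3 Signal Variation

**Lemma 2.** *(From local to global variation).* Let $A=S\cap S^*$, and let $\mathcal B\subset\mathcal Q$ be a ball of fixed radius. Suppose that functions $\psi_{ij}:\mathcal Q^2\to[0,1]$ satisfy

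$$\mathbb E\big[K^A(y,X^*)\psi_{ij}(X^*,x')\big]\ge\eta\,k_h^A(y)\qquad(y\in\mathcal B,\ x'\in\mathcal Q,\ i\ne j).$$

Then

$$\mathbb E\Big[\frac1n\sum_k\sum_{i\ne j}W_{ki}W_{kj}\psi_{ij}(X_i^*,X_j^*)\ \Big|\ \mathbf Z\Big]\gtrsim\eta\,\mathbb E[1-C_S(h)\mid\mathbf Z].$$

*Proof.* Condition on $\mathbf Z$ throughout. Then $K_{ki}=J_{ki}K^A(X_k^*,X_i^*)$ with constants $J_{ki}\in(0,1]$.

Fix $i\notin\{k,j\}$ and put $T'=T_k-K_{ki}\ge1$. The product $W_{ki}W_{kj}$ lies between $\frac14K_{ki}K_{kj}/T'^2$ and $K_{ki}K_{kj}/T'^2$. In these bounds, only $K_{ki}$ depends on $X_i^*$. Writing $\mathbb E_i$ for integration over $X_i^*$, on the event $X_k^*\in\mathcal B$ we get

$$\mathbb E_i[W_{ki}W_{kj}\psi_{ij}]\ge\tfrac\eta4\,\mathbb E_i[W_{ki}W_{kj}].$$

Since $W_{ki}\le1/2$ for $i\ne k$, we have $\sum_{i\ne k}\sum_{j\ne i}W_{ki}W_{kj}\ge(1-W_{kk})/2$. The expectation in the lemma is thus at least

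$$\frac\eta{8n}\sum_k\mathbb E\big[(1-W_{kk})\mathbf 1\{X_k^*\in\mathcal B\}\big].$$

It remains to remove the indicator. We use $x/(1+x)\asymp1-e^{-x}$ for $x\ge0$, and $1-\prod_i(1-x_i)\asymp\min(1,\sum_ix_i)$ for $x_i\in[0,1]$. Given $X_k^*=y$, the $K_{ki}$ are independent and at most 1. Hence

$$\mathbb E[1-W_{kk}\mid X_k^*=y]\asymp1-\prod_{i\ne k}\mathbb E[e^{-K_{ki}}\mid X_k^*=y]\asymp\min\Big(1,\ k_h^A(y)\sum_{i\ne k}J_{ki}\Big).$$

By Eq. 5, this varies by at most a constant factor over $y\in\mathcal Q$. Since $\mathbb P(X^*\in\mathcal B)\gtrsim1$, the lemma follows. □

**Proposition 2.** *(Signal terms).* W.h.p., for all $S$ and all grid values $c$, at $h=h_S(c)$:

(a) If $S\not\supseteq S^*$, then $U_S\ge\kappa_0$, where $\kappa_0>0$ depends only on $m$, $f^*$ and the grid.

(b) If $S\supseteq S^*$, then $B_S\lesssim(h\wedge1)+\delta$. If $m$ is also affine, then $B_S=0$.

(c) If $S\supseteq S^*$ and $m$ is not affine, then $B_S\ge\kappa(h\wedge1)-O(\delta)$.

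*Proof.* The conditional form of Eq. 6 gives $\mathbb E[1-C_S(h)\mid\mathbf Z]\ge1-c-2\delta$ at $h=h_S(c)$. The lower bound in Lemma 2 is therefore of order $\eta$.

(a) The conditional densities of $X^*$ are bounded below. So $V_A$ is at least a constant times the variance of $m$ under the uniform law on the omitted coordinates. That variance is continuous and not identically zero. Hence $V_A\gtrsim1$ on some ball $B(y_0,2r)\subset\mathcal Q$.

For $y\in B(y_0,r)$, integration over $B(y,r)$ gives $\mathbb E[K^A(y,X^*)V_A(X^*)]\gtrsim(h\wedge1)^{|A|/2}$. Also,

$$U_S=\frac1n\sum_k\sum_{i\ne j}W_{ki}W_{kj}V_A(X_i^*).$$

Apply Lemma 2 with $\psi_{ij}(x,x')=V_A(x)/\|V_A\|_\infty$ and $\eta\asymp1$, and then apply Eq. 6.

(b) The affine case holds because $L$ annihilates constants. In general, $B_S\le\mu^TL\mu/n$, which is a constant multiple of a row statistic. Since $m$ is Lipschitz, its mean is at most a constant times

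$$\sum_{i\ne1}\mathbb E\big[W_{1i}\|X_i^*-X_1^*\|^2\big].$$

The weight $W_{1i}$ is within a factor 2 of $K_{1i}/(T_1-K_{1i})$. Moreover,

$$\mathbb E\big[K^{S^*}(y,X^*)\|X^*-y\|^2\big]\lesssim(h\wedge1)\,k_h^{S^*}(y).$$

Integrating over $X_i^*$ bounds term $i$ by a constant times $(h\wedge1)\mathbb EW_{1i}$. Sum over $i$ and apply Eq. 6.

(c) We first reduce all linear corrections to a finite family. Let $\beta^*$ be the part of $\beta$ acting on $X^*$, and divide the residual by $(1+\|\beta^*\|^2)^{1/2}\ge1$. This gives

$$B_S\ge\inf\frac1{2n}\sum_k\sum_{i\ne j}W_{ki}W_{kj}\min\{(f(X_i^*)-f(X_j^*)-b_{ij})^2,1\}. \tag{7}$$

The infimum is over $f(x)=\alpha_0m(x)-\alpha^Tx$ with $\alpha_0^2+\|\alpha\|^2=1$, and over arrays $b_{ij}=\beta'^T(Z_i-Z_j)$ with $\beta'\in\mathbb R^p$.

These functions $f$ are uniformly bounded, so clipping $b_{ij}$ to a large fixed interval does not change Eq. 7. At a cost of $O(1/n)$, round the clipped values down to multiples of $1/n$, and move $(\alpha_0,\alpha)$ to a $1/n$-net of the sphere. The rounded array is determined by which of $O(n^3)$ affine functions of $\beta'$ are nonnegative. By Sauer's lemma, $N$ affine functions on $\mathbb R^p$ produce at most $(N+1)^{p+1}$ such patterns. This leaves $e^{O(p\log n)}$ row statistics, in a family determined by $\mathbf Z$.

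By the conditional form of Eq. 6, it now suffices to verify the hypothesis of Lemma 2 with $\eta\asymp h\wedge1$. Choose interior points $y_1,y_2$ with $\nabla m(y_1)\ne\nabla m(y_2)$. By compactness of the sphere, $\max(\|\nabla f(y_1)\|,\|\nabla f(y_2)\|)\gtrsim1$. By continuity of $\nabla m$, there is a fixed $r>0$ such that each $f$ increases at rate at least $\kappa$, in a fixed direction, on one of the two balls $B(y_\iota,2r)\subset\mathcal Q$.

Take $y\in B(y_\iota,r)$ and $r_h=r\sqrt{h\wedge1}$. For any $b$, the set $\{|f-b|\le\epsilon r_h\}\cap B(y,r_h)$ meets each line in that direction in length at most $2\epsilon r_h/\kappa$. For a small fixed $\epsilon$, it therefore fills at most half of $B(y,r_h)$. On this ball, $K^{S^*}(y,\cdot)\gtrsim1$. Thus

$$\mathbb E\big[K^{S^*}(y,X^*)\min\{(f(X^*)-b)^2,1\}\big]\gtrsim r_h^{s+2}\asymp(h\wedge1)\,k_h^{S^*}(y).\qquad\square$$

### A.4 The Kernel Mass of One Irrelevant Feature

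**Lemma 3.** *(Log kernel mass).*

(a) $M$ and $v$ are continuous and positive, and $M$ is strictly decreasing. For $h\ge1$, $M\asymp h^{-1}$ and $v\asymp h^{-2}$. For $h\le1$, $M=\frac12\log(1/h)+O(1)$. As $h\to0$, we have $v\to v_0:=\mathrm{Var}\log q(\zeta)\in(0,\infty)$ in case (N), and $v\asymp\sqrt h$ in case (U).

(b) $\bar\varrho(h):=\mathbb E[k_{h/2}(\zeta)/k_h(\zeta)]\le1-\kappa/(1+h)$.

(c) For each $N>0$ there is $\kappa_N>0$ such that $|\mathbb Ee^{it\xi_h}|^2\le1-\kappa_Nv(h)t^2$ for all $|t|\le N$ and $h>0$.

(d) If $d_nv(h_n)\to\infty$, the standardized sum of $d_n$ independent copies of $\xi_{h_n}$ converges in law to a standard normal.

*Proof.* (a) The monotonicity of $M$ is immediate. Jensen's inequality gives $0\le\xi_h\le(1+\zeta^2)/2h$. By dominated convergence, $\xi_h$ is continuous in $L^2$, and $h\xi_h\to(1+\zeta^2)/2$ in $L^2$ as $h\to\infty$. The function $k_h$ is real analytic and nonconstant, so $\xi_h$ has no atoms.

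For $h\le1$, put $q_h=k_h/\sqrt{2\pi h}$. Then $q_h\le\|q\|_\infty$, and $q_h\to q$ almost everywhere as $h\to0$. Let $\pi_j$ be the probability of $[j\sqrt h,(j+1)\sqrt h)$. On that interval, $q_h\gtrsim\pi_j/\sqrt h$. Hence

$$\mathbb E\,q_h(\zeta)^{-1/2}\lesssim\sum_j(\pi_j\sqrt h)^{1/2}\le\Big(\sum_j\pi_j(1+j^2h)\Big)^{1/2}\Big(\sum_j\frac{\sqrt h}{1+j^2h}\Big)^{1/2}\lesssim1.$$

Each moment of $\log q_h(\zeta)$ is therefore bounded, and $\log q_h(\zeta)\to\log q(\zeta)$ in $L^2$. This proves every claim except the rate in case (U).

In that case, let $\bar\Phi$ be the standard normal tail. Up to an additive constant, $\xi_h$ equals

$$-\log\Big[1-\bar\Phi\Big(\frac{\sqrt3-\zeta}{\sqrt h}\Big)-\bar\Phi\Big(\frac{\sqrt3+\zeta}{\sqrt h}\Big)\Big]\asymp\bar\Phi\Big(\frac{\sqrt3-|\zeta|}{\sqrt h}\Big). \tag{8}$$

This variable is bounded, and its first two moments are both of order $\sqrt h$.

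(b) The function $\bar\varrho$ is continuous, is less than 1, and tends to $2^{-1/2}$ as $h\to0$. Also $1-\bar\varrho\ge\mathbb E[k_h(\zeta)-k_{h/2}(\zeta)]$. Fatou's lemma then gives $\liminf_{h\to\infty}h(1-\bar\varrho)\ge1$.

(c) Let $\Delta_h$ be the difference of two independent copies of $\xi_h$. With $\mathrm{sinc}\,x=\sin x/x$,

$$\frac{1-|\mathbb Ee^{it\xi_h}|^2}{v(h)t^2}=\mathbb E\Big[\frac{\Delta_h^2}{2v(h)}\,\mathrm{sinc}^2\frac{t\Delta_h}2\Big].$$

By the $L^2$ limits in (a), the right side is continuous on $[-N,N]\times(0,\infty]$. In case (N), it also extends continuously to $h=0$. It equals 1 when $t=0$ or $h=\infty$. Elsewhere it is positive, because the laws involved are non-lattice. Compactness gives the claim, except in case (U) near $h=0$.

There, take a large constant $a$ depending on $N$. With probability of order $\sqrt h$, the first copy of $\zeta$ lies at distance between $a\sqrt h$ and $(a+1)\sqrt h$ from the boundary, and the second lies in $[-1,1]$. For small $h$, Eq. 8 then gives $\kappa'_N\le|\Delta_h|\le1/N$. Since $v\asymp\sqrt h$, this event supplies the lower bound.

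(d) The function $v$ is bounded, so $d_n\to\infty$. The standardized $\xi_h$ are uniformly square integrable, except in case (U) near $h=0$, where the centered $\xi_h$ are uniformly bounded. Lindeberg's condition holds in both situations. □

### A.5 Noise Variation at Equal Complexity

If $S\supseteq S^*$ contains $d$ irrelevant features, then $\bar C=\mathbb EC_S(h)$ and $\bar D=\mathbb ED_S(h)$ depend only on $(n,d,h)$. Call a deterministic sequence $(d,h)=(d_n,h_n)$ *$c$-matched* if $\bar C\to c\in(0,1)$. Put $\tau^2=d\,v(h)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Statements about matched sequences also apply along subsequences of $n$.

**Proposition 3.** *(Gap between the two traces).* For a $c$-matched sequence:

(a) If $d$ is constant, then $h\asymp n^{-2/(s+d)}$. If $d\to\infty$, then $dM(h)\sim\log n$.

(b) If $\tau$ is bounded, then $\liminf(\bar C-\bar D)>0$.

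(c) If $\tau\to\infty$, then $\bar C-\bar D\sim\varphi(\Phi^{-1}(c))/\tau$.

*Proof.* Write $T=\sum_iK_{1i}$ and $R=\sum_iK_{1i}^2$. Then $\bar C=\mathbb E[1/T]$ and $\bar D=\mathbb E[R/T^2]$. By passing to subsequences, we may assume that $d$ is constant or tends to infinity.

*Step 1: constant dimension.* Let $a=(s+d)/2$, let $\nu_a(du)=u^{a-1}du/\Gamma(a)$ on $(0,\infty)$, and let $P$ be the density of $X_S$ evaluated at $X_{1,S}$. Suppose first that $n(2\pi h)^a\to t\in(0,\infty)$.

By Lebesgue differentiation, for almost every $X_1$, the expected number of points $u_i=-\log K_{1i}$, $i\ne1$, in $[0,u]$ tends to $tP\nu_a([0,u])$. These conditionally i.i.d. points therefore converge to a Poisson process of intensity $tP\nu_a$. Their intensity is always at most a constant times $\nu_a$, so large values of $u$ contribute uniformly little to $T$ and $R$ in mean. Thus $\bar C$ and $\bar D$ converge to

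$$\mathcal C(a,t)=\mathbb E\frac1T,\quad\mathcal D(a,t)=\mathbb E\frac R{T^2},\qquad T=1+\sum e^{-u},\quad R=1+\sum e^{-2u}, \tag{9}$$

where the sums now run over the Poisson process.

The function $\mathcal C(a,\cdot)$ decreases continuously and strictly from 1 to 0, and $\bar C$ is monotone in $h$. Matching therefore forces $n(2\pi h)^a$ to converge to the root $t_a$ of $\mathcal C(a,t)=c$. This proves (a) for constant $d$. Since $R<T$ almost surely in Eq. 9, it also proves (b).

*Step 2: replacing a row sum by its mean.* Let $d\to\infty$. Given $X_1$, the mean of $T-1$ is

$$\Lambda=(n-1)e^{-\Xi},\qquad\Xi=-\log k_h^{S^*}(X_1^*)-\sum_{j=1}^d\log k_h(Z_{1j})\ge0.$$

By Eq. 5 and Lemma 3(a),

$$\mathbb E\Xi=dM(h)+O(1+M(h)),\qquad\mathrm{Var}\,\Xi=\tau^2+O(1). \tag{10}$$

Put $\varrho=\prod_jk_{h/2}(Z_{1j})/k_h(Z_{1j})\le1$ and $w=1/(1+\Lambda)$. Then $\mathrm{Var}(T\mid X_1)\le\mathbb E[R-1\mid X_1]\le\varrho\Lambda$. Since $T\ge1$,

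$$\mathbb E\big[\,|1/T-w|\ \big|\ X_1\big]\le\frac{\sqrt{\varrho\Lambda}}{1+\Lambda}\le\sqrt\varrho. \tag{11}$$

We claim that $d/(1+h)\to\infty$. Otherwise, along a subsequence, $h\gtrsim d$ and $\mathbb E\Xi=O(1)$. Then $\Lambda\to\infty$ in probability, and the first inequality in Eq. 11 gives $\bar C\to0$. This contradicts matching.

Now use Eq. 11, the identity $\mathbb E\varrho=\bar\varrho(h)^d$, and the bound $(R-1)/T^2\le(R-1)w+|1/T-w|$. They give

$$\bar C=\mathbb Ew+O(\bar\varrho^{\,d/2}),\qquad\bar D=\mathbb Ew^2+O(\bar\varrho^{\,d/2}). \tag{12}$$

By Lemma 3, $\bar\varrho^{\,d/2}\le e^{-\kappa d/(1+h)}$ and $\tau^2\lesssim d/(1+h)$. Both errors are therefore $o(1/(1+\tau))$.

*Step 3: a logistic representation.* Let $G$ be an independent logistic variable, with $\mathbb P(G>x)=1/(1+e^x)$. Let $f_n$ be the density of $\Xi+G$. Then

$$\mathbb Ew=\mathbb P\big(\Xi+G>\log(n-1)\big),\qquad\mathbb E[w(1-w)]=f_n(\log(n-1)). \tag{13}$$

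Since $\mathbb Ew\to c\in(0,1)$, Chebyshev's inequality gives $\log n=\mathbb E\Xi+O(1+\tau)$. Together with Eq. 10 and $v\lesssim M$, this proves (a). If $\tau$ is bounded, it also shows that $\log\Lambda$ is tight. Then $\mathbb E[w(1-w)]$ is bounded away from zero, which proves (b).

*Step 4: a local limit theorem.* Let $\tau\to\infty$. The characteristic function of $G$ is $\hat G(t)=\pi t/\sinh\pi t$. Fourier inversion gives

$$\tau f_n(\mathbb E\Xi+\tau x)=\frac1{2\pi}\int e^{-itx}\,\hat G(t/\tau)\,\mathbb Ee^{it(\Xi-\mathbb E\Xi)/\tau}\,dt.$$

The function $\chi(t)=|\mathbb Ee^{it\xi_h}|^{2\lfloor d/2\rfloor}$ is a nonnegative characteristic function that dominates $|\mathbb Ee^{it\Xi}|$. By Lemma 3(c), $\chi(t)\le e^{-\kappa_N\tau^2t^2/3}$ for $|t|\le N$. By Lemma 3(d) and dominated convergence, the contribution of $|t|\le N\tau$ tends to $\varphi(x)$, uniformly in $x$.

For the remainder we use Wiener's argument for positive definite functions. The tent $H(t)=(1-|t|)_+$ has a nonnegative Fourier transform. Hence, for every $j$,

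$$\int H(t-j)\chi(t)\,dt\le\int H(t)\chi(t)\,dt\lesssim1/\tau.$$

The integer translates of $H$ sum to one. The remainder is therefore at most

$$\tau\int_{|t|>N}\hat G(t)\chi(t)\,dt\lesssim\sum_{j\ge N-2}\hat G(j),$$

which vanishes as $N\to\infty$. Thus $\tau f_n(\mathbb E\Xi+\tau x)\to\varphi(x)$ uniformly in $x$.

The first identity in Eq. 13 and Lemma 3(d) give $(\log(n-1)-\mathbb E\Xi)/\tau\to\Phi^{-1}(1-c)$. The second identity and Eq. 12 then give (c). □

In high dimension, matching the trace thus fixes a quantile of $\Xi+G$. The noise left above the floor is the density at that quantile, which falls as the distribution spreads.

### A.6 Uniform Features Below the Threshold

**Proposition 4.** *(Strict cost of dimension).* Assume (U), and fix $c\in(0,1)$. There are numbers $\mathcal D_0(c)>\mathcal D_1(c)>\cdots$, decreasing to a limit $\mathcal D_\infty(c)$, with the following property. If a $c$-matched sequence has $h_n\to0$, $\tau_n\to0$ and $d_n\to d\in\{0,1,\dots,\infty\}$, then $\bar D\to\mathcal D_d(c)$.

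*Proof.* The irrelevant features contribute a constant factor to $P$ in Eq. 9. Absorb it into $t$, so that $P=f^*(X^*)$ for all $d$, and allow any real $a>0$. Define $\mathcal D_d(c)=\mathcal D(a,t_a)$ at $a=(s+d)/2$. Step 1 above proves convergence for finite $d$.

In Eq. 9, we have $\mathbb E[T\mid P]=1+tP$ and $\mathrm{Var}(T\mid P)=\mathbb E[R-1\mid P]=2^{-a}tP$. As $a\to\infty$, $\mathcal C$ and $\mathcal D$ thus converge to $\mathbb E(1+tP)^{-1}$ and $\mathbb E(1+tP)^{-2}$, locally uniformly in $t$. Hence

$$\mathcal D_\infty(c)=\mathbb E(1+t_\infty P)^{-2},\qquad\text{where}\quad\mathbb E(1+t_\infty P)^{-1}=c.$$

If $d_n\to\infty$, $h_n\to0$ and $\tau_n\to0$, then $\Lambda=t'_nP(1+o_{\mathbb P}(1))$ for deterministic $t'_n$. Eq. 12 forces $t'_n\to t_\infty$ and gives $\bar D\to\mathcal D_\infty(c)$.

It remains to show that $\mathcal D(a,t_a)$ is strictly decreasing in $a$. Let $\Delta_u$ denote the effect of adding a point at $u$, and put $k=e^{-u}$. Direct calculation gives

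$$\Delta_u\frac1T=-\frac k{T(T+k)},\qquad\Delta_u\frac R{T^2}=-\frac{k\,\rho(k)}{T(T+k)},\qquad\rho(k)=\frac RT+\frac{R-kT}{T+k}.$$

Since $1\le R\le T$, we have $-k\le\rho(k)\le2-k$. By Cauchy–Schwarz,

$$\rho'(k)=-\frac{T^2+R}{(T+k)^2}\le-\frac1{1+k^2}\le-\frac1{1+k}.$$

Let $\mathbb E_k$ be expectation reweighted by $P/(T(T+k))$, with normalizing constant $N(k)$. Put $\bar\rho(k)=\mathbb E_k\rho(k)$. A covariance is at most one quarter of the product of the two ranges in absolute value (Grüss's inequality). Therefore

$$\bar\rho'(k)=\mathbb E_k\rho'(k)-\mathrm{Cov}_k\Big(\rho(k),\frac1{T+k}\Big)\le-\frac1{1+k}+\frac1{2(1+k)}<0. \tag{14}$$

We use the Poisson perturbation formula (Last & Penrose, 2017, Chapter 19). For a bounded functional $F$, finite intensities $\lambda_0,\lambda_1$ and $\lambda_\theta=(1-\theta)\lambda_0+\theta\lambda_1$, it states that

$$\mathbb E_{\lambda_1}F-\mathbb E_{\lambda_0}F=\int_0^1\!\!\int\mathbb E_{\lambda_\theta}[\Delta_uF]\,(\lambda_1-\lambda_0)(du)\,d\theta.$$

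Both of our functionals satisfy $|\Delta_uF|\le2e^{-u}$, so truncation extends the formula to the intensities $tP\nu_a$. The measure $te^{-u}\nu_a(du)$ is continuously differentiable in $(a,t)$ in total variation. Hence $\mathcal C$ and $\mathcal D$ are $C^1$. So is $t_a$, because $\partial_t\mathcal C<0$.

Along the curve $t=t_a$, the logarithmic derivative of the intensity with respect to $a$ has the form $\log(u/u_0)$, for some $u_0=u_0(a)>0$. Since $\mathcal C$ is constant on this curve,

$$\int\log(u/u_0)\,kN(k)\,\nu_a(du)=0.$$

Consequently,

$$\frac d{da}\mathcal D(a,t_a)=-t_a\int\log(u/u_0)\,\big[\bar\rho(e^{-u})-\bar\rho(e^{-u_0})\big]\,kN(k)\,\nu_a(du).$$

By Eq. 14, the integrand is positive for $u\ne u_0$. □

### A.7 Consequences for the Selected Subspace

Fix an arbitrary sequence of samples on which Eq. 6 and Propositions 1 and 2 hold. It suffices to prove the conclusions along this sequence, and we may pass to subsequences. Define

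$$\mathcal E(S)=\mathrm{AULC}(S)-\sigma^2\sum_l\omega_l(1-c_l),\qquad\mathcal E_0=\sigma^2\sum_l\omega_l\,\varphi(\Phi^{-1}(c_l)).$$

Since $D_S\le C_S$, Propositions 1 and 2(a) give

$$\mathcal E(S)\ge\kappa_1-O(\delta)\quad\text{for }S\not\supseteq S^*,\qquad\kappa_1=\kappa_0\sum_l\omega_l. \tag{15}$$

Now consider any sequence of supersets $S\supseteq S^*$ with $d$ irrelevant features. Put $h_l=h_S(c_l)$ and $\tau_l^2=d\,v(h_l)$. By Eq. 6, $(d,h_l)$ is $c_l$-matched, and

$$\mathcal E(S)=\sum_l\omega_l\big[\sigma^2(\bar C-\bar D)(d,h_l)+B_S(h_l)\big]+O(\delta). \tag{16}$$

Proposition 3 gives $(\bar C-\bar D)(d,h_l)\asymp1/(1+\tau_l)$. In particular, $\mathcal E(S)$ is bounded away from zero if $d$ is bounded. Proposition 3(a) and Lemma 3(a) show that $h_l\to0$ if $d=o(\log n)$, and that

$$d/\ell_n\to\theta\in(0,\infty]\quad\Longrightarrow\quad h_l\wedge1=(\log n)^{-2/\theta+o(1)}. \tag{17}$$

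If $d/\ell_n\to0$, then $h_l$ is smaller than every negative power of $\log n$.

**Proof of Theorem 1.** Let $d^\circ=\min(p,4\ell_n)$ and fix $\epsilon\in(0,1)$. Suppose that $d\to\infty$ and $\limsup d/\ell_n<4$. Then $v(h_l)\to v_0$, and Eq. 17 with Proposition 2(b) gives $B_S=o(d^{-1/2})$. Hence

$$\mathcal E(S)\sim\mathcal E_0/\sqrt{v_0d}. \tag{18}$$

Let $S'$ be any superset of $S^*$ with $\lfloor(1-\epsilon/2)d^\circ\rfloor$ irrelevant features. Then $\mathcal E(\hat S)\le\mathcal E(S')\to0$, so $\hat S\supseteq S^*$ and $\hat d\to\infty$. Eq. 18 excludes $\hat d\le(1-\epsilon)d^\circ$.

If $\hat d\ge(1+\epsilon)d^\circ$, then $d^\circ=4\ell_n$. Proposition 2(c) and Eq. 17 give $\mathcal E(\hat S)\ge(\log n)^{-1/(2+2\epsilon)-o(1)}$. This exceeds $\mathcal E(S')=(\log n)^{-1/2+o(1)}$, a contradiction. □

**Proof of Theorem 2.** If $d/\ell_n\to\theta\in(0,\infty)$, then

$$\tau_l^2\asymp d\sqrt{h_l}=(\log n)^{1-1/\theta+o(1)}. \tag{19}$$

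If $d/\ell_n\to0$, then $\tau_l\to0$.

(a) Every sequence of supersets has $h_l\to0$, $\tau_l\to0$ and $B_S\to0$. Suppose its number of irrelevant features tends to $d\in\{0,1,\dots,\infty\}$. By Proposition 4, its AULC tends to

$$\sigma^2\sum_l\omega_l(1-\mathcal D_d(c_l)).$$

This limit is strictly increasing in $d$, which proves the first claim. It is also at most $\sigma^2$. By Eq. 15, we may take $\sigma_0=\sqrt{\kappa_1}$.

(b) Combine Eqs. 16, 17 and 19 with Proposition 2(b,c). If $d/\ell_n\to\theta\in[0,\infty]$, then

$$\mathcal E(S)=(\log n)^{-g(\theta)+o(1)},\qquad g(\theta)=\min\Big\{\frac12\Big(1-\frac1\theta\Big)_+,\ \frac2\theta\Big\},$$

with $g(0)=g(\infty)=0$. The function $g$ vanishes on $[0,1]$, increases strictly on $[1,5]$, and decreases strictly afterwards.

Pass to a subsequence with $p/\ell_n\to\theta_p\in(1,\infty]$. On $[0,\theta_p]$, the unique maximizer of $g$ is $\min(\theta_p,5)$, and the maximum is positive. Compare $\hat S$ with any superset $S'$ having $\lfloor\min(p,5\ell_n)\rfloor$ irrelevant features. Eq. 15 gives $\hat S\supseteq S^*$, and every limit point of $\hat d/\ell_n$ must equal this maximizer. □

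**Proof of Theorem 3.** By Lemma 3(a), $M$ is a decreasing bijection of $(0,\infty)$. The ratio $\Psi=v/M$ is continuous and positive, and tends to zero at both ends. This proves the claim about $\mathcal A_q$.

For supersets, $B_S=0$. If $d\to\infty$ and $d/\log n\to\alpha\in[0,\infty]$, Proposition 3(a) gives $h_l\to h_\alpha:=M^{-1}(1/\alpha)$ and $\tau_l^2/\log n\to\Psi(h_\alpha)$ for every $l$. Hence

$$\sqrt{\log n}\ \mathcal E(S)\to\mathcal E_0/\sqrt{\Psi(h_\alpha)},$$

where the limit is infinite for $\alpha\in\{0,\infty\}$.

Compare $\hat S$ with any superset $S'$ having $\lfloor\alpha\log n\rfloor$ irrelevant features, where $\alpha\in\mathcal A_q$. Since $\mathcal E(S')\to0$, we get $\hat S\supseteq S^*$ and $\hat d\to\infty$. The display then shows that every limit point of $\hat d/\log n$ lies in $\mathcal A_q$. □

**Proof of Corollary 1.** Each proof used the minimality of $\hat S$ only against one arbitrary superset $S'$ with a prescribed number $d'$ of irrelevant features. In Theorem 2(a), $d'=0$. It suffices to show that the elimination path visits such a set. This holds if every superset with $d'\le d\le p$ beats every set that omits a relevant feature.

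In Theorem 2(a) with $\sigma<\sigma_0$, this was shown above. In Theorems 1 and 2(b), the condition $p=o(\log n)$ gives $h_l\to0$, and $d\ge d'$ gives $\tau_l\to\infty$. In Theorem 3, we have $B_S=0$, $h_l\asymp d/\log n$ and $\tau_l^2\asymp\log^2n/d\to\infty$. In these three cases $\mathcal E(S)\to0$, and Eq. 15 applies. □

**Proof of Corollary 2.** We have $1-c_l\le1-D_S\le1$. By Proposition 1, each ratio in Eq. 4 is at least $\sigma^2+U_S-O(\delta)$. For $S^*$, Propositions 2(b) and 3(a) bound it above by $\sigma^2+O(n^{-2/s}+\delta)$. Relative to $S^*$, omitting a relevant feature therefore costs at least $\kappa_1-o(1)$. A strict superset costs at least $(1-o(1))/\log n$. □
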